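# Learning Juntas from Uniform Examples Is as Hard as Parameterized Lattice Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameterized theory of PAC learning derives its lower bounds from consistency checking, so they apply only to learners whose output has a prescribed form. We give a reduction from a worst-case parameterized problem that applies to all learners. The problem is bounded distance decoding in $N$-dimensional integer lattices of minimum distance at least $\sqrt N\log N$, parameterized by the squared distance $k$ to the target. We reduce it to weakly learning one explicit function of $O(k\log k)$ hidden variables from noiseless, uniformly random examples.

If the decoding problem has no randomized fixed-parameter algorithm, then juntas are not fixed-parameter learnable by any efficiently evaluable hypotheses. If it requires time $N^{\Omega(k)}$, then for every sufficiently large constant $K$, learning $K$-juntas on $n$ variables under the uniform distribution requires time $n^{\Omega(K/\log K)}$. This matches exhaustive search up to the logarithmic factor in the exponent. The main tool is an exact method for removing bounded noise. Under the same assumptions we obtain improper lower bounds for learning DNF and CNF formulas and hidden feedback vertex sets.

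## 1 Introduction

Probably Approximately Correct (PAC) learning (Valiant 1984) asks for a hypothesis that predicts the labels of random examples. Brand, Ganian and Simonov (2023) developed a parameterized theory of PAC learning and linked it to consistency checking. They used this link to show that $k$-DNF formulas and hidden feedback vertex sets admit no fixed-parameter learners under standard complexity assumptions. These results concern *proper* learners, which must output a $k$-DNF or a small vertex set. Such a lower bound need not say anything about prediction. For example, 3-term DNF formulas are hard to learn properly, yet easy to learn as 3-CNF formulas.

The basic test case for unrestricted, or *improper*, learning is a *$K$-junta*: a function of $K$ unknown variables out of $n$ (Blum and Langley 1997). Exhaustive search learns it in time $n^{K+O(1)}$ for fixed $K$. Under the uniform distribution the exponent has been lowered by a constant factor (Mossel, O'Donnell and Servedio 2004; Valiant 2015), but no exponent $o(K)$ is known.

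Vardi (2026) recently proved lower bounds for juntas from Learning with Errors (LWE). They use a specially constructed distribution and require $K=\omega(\log\log n\cdot\log\log\log n)$. They are therefore compatible with a learner running in time $2^{2^K}n^{O(1)}$, and leave fixed-parameter learnability open.

**Contribution.** We link improper learning to a worst-case parameterized problem. In **Bounded Distance Decoding** (BDD) we are given a lattice $\Lambda\subseteq\mathbb Z^N$ of minimum distance at least $\sqrt N\log N$ and an integer point at squared distance at most $k$ from it. We must find the difference vector. Our main result, Theorem 4.3, is a randomized parameterized reduction from BDD to learning an explicit junta on $O(k\log k)$ variables. It has two consequences:

1. If BDD has no randomized fixed-parameter algorithm, then juntas are not fixed-parameter learnable.
2. If BDD requires time $N^{\Omega(k)}$, then learning $K$-juntas requires time $n^{\Omega(K/\log K)}$ for every sufficiently large constant $K$.

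Both hold for noiseless examples from the uniform distribution and for arbitrary efficiently evaluable hypotheses. They hold even if the learner knows the truth table and needs only a small advantage over guessing. To our knowledge, these are the first lower bounds from a worst-case assumption that exclude improper fixed-parameter learning of juntas.

The reduction is unconditional, while the two lower bounds depend on the stated hardness of BDD. We do not derive that hardness from $\mathsf{FPT}\ne\mathsf{W[1]}$ or from LWE. It does follow from the corresponding hardness of planted $k$-SUM with long numbers (Observation 2.7).

The main difficulty is noise. From a BDD instance one can generate uniformly random residues together with a noisy sum of $k$ hidden ones among them. A label computed from this sum is unreliable near the decision boundary. Avoiding the boundary makes the examples non-uniform, and making it negligibly thin requires a junta whose size grows with $n$. In Section 3 we remove the noise *exactly*, using only $O(\log k)$ bits per summand. Section 4 gives the reduction. Sections 6 and 7 apply it to the formula and graph problems of Brand, Ganian and Simonov.

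## 2 Preliminaries

Logarithms are binary, norms are Euclidean, and $\mathbb T=\mathbb R/\mathbb Z$. Distances between distributions are total variation distances. A Gaussian of *width* $\sigma$ has density $\sigma^{-1}\exp(-\pi x^2/\sigma^2)$. We write $f$ for computable functions that may change between occurrences.

### PAC-Learning

**Definition 2.1.** A parameterized concept class is *improperly fixed-parameter learnable* if a randomized algorithm achieves the following. Given $n,k,\varepsilon,\delta$ and examples from any distribution, labeled by a concept with parameter $k$, it outputs with probability at least $1-\delta$ a hypothesis of error at most $\varepsilon$. Both learning and evaluating the hypothesis take time $f(k)$ times a polynomial in $n$, $1/\varepsilon$, $1/\delta$ and the size of the concept's representation.

This is the class $\mathsf{FPT}\text{-}\mathsf{PAC}$ of Brand, Ganian and Simonov with the restriction on the output removed. Our reduction needs much less.

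**Definition 2.2.** Let $g:\{0,1\}^K\to\{0,1\}$. Fix a hidden, uniformly random tuple $(i_1,\dots,i_K)$ of distinct indices in $[n]$. A *predictor for $g$ of cost $T=T(n)$* receives independent examples $(x,g(x_{i_1},\dots,x_{i_K}))$ with $x$ uniform in $\{0,1\}^n$, and runs in time at most $T$. With probability at least $1/T$, it outputs a hypothesis that can be evaluated in time $T$ and is correct with probability at least $\frac12+\frac1T$.

We assume that $T$ is easy to compute, so that overlong runs can be stopped. A uniform-distribution learner for $K$-juntas, run with $\varepsilon=\delta=1/4$, is a predictor for every such $g$.

### Parameterized Lattice Problems

A lattice $\Lambda\subseteq\mathbb Z^N$ is given by a basis $\mathbf B$. The length of its shortest nonzero vector is $\lambda_1(\Lambda)$. The encoding length of an instance $I$ is $|I|$.

**Definition 2.3.** An instance of **BDD** consists of a lattice $\Lambda\subseteq\mathbb Z^N$, a target $t\in\mathbb Z^N$ and a parameter $k$. It is promised that $\lambda_1(\Lambda)\ge\sqrt N\log N$ and that some $s\in\mathbb Z^N$ satisfies $\|s\|^2\le k$ and $t-s\in\Lambda$. The task is to find such an $s$.

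In **Gap-SVP**, we are given $\Lambda$ and $k$, and must distinguish $\lambda_1(\Lambda)^2\le k$ from $\lambda_1(\Lambda)\ge\sqrt N\log N$.

Both problems can be solved in time $(2N+1)^k|I|^{O(1)}$ by enumeration, so we may assume that $N$ exceeds any computable function of $k$. We may also assume that $k\ge2$ and that $\Lambda$ has full rank. For the latter, adjoin an integer basis of the orthogonal complement, multiplied by $N$.

**Assumption 2.4.** BDD has no randomized algorithm running in time $f(k)|I|^{O(1)}$.

**Assumption 2.5.** There is an $\alpha>0$ such that, for every $C$ and all sufficiently large $k$, no randomized algorithm solves the BDD instances with parameter $k$ in time $O(N^{\alpha k}|I|^C)$.

*Remark 2.6.* With the gap replaced by any constant, the parameterized closest and shortest vector problems are $\mathsf{W[1]}$-hard under randomized reductions (Bhattacharyya et al. 2021; Bennett et al. 2023). Our assumptions concern a polynomial gap, as do the usual assumptions of lattice cryptography. We know of no algorithm for BDD with exponent $o(k)$.

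**Observation 2.7.** *Let $a_1,\dots,a_N$ be uniform modulo $N^{2N}$. For large $N$, recovering $k$ distinct summands from their sum reduces to BDD with parameter $k$, except with probability $N^{1-N}$.*

*Proof.* Let $\Lambda=\{v\in\mathbb Z^N:\sum_i v_ia_i\equiv0\}$. At most $N^N$ nonzero integer vectors are shorter than $\sqrt N\log N$, and each belongs to $\Lambda$ with probability at most $N/N^{2N}$. The Euclidean algorithm finds a $t$ for which $\sum_i t_ia_i$ is the given sum. If $\lambda_1(\Lambda)\ge\sqrt N\log N$, then the indicator vector of the summands is the unique solution of the BDD instance. ∎

## 3 Exact Noise Removal

Our goal is a Boolean function $F$ on a small group with the following property. A noise vector that we cannot see can be moved, by a random affine bijection, to an exactly uniform element of $F^{-1}(0)$, and likewise of $F^{-1}(1)$.

Fix an integer $h\ge2$. An *$h$-noise* is a distribution $\kappa$ on $\{-h,\dots,h\}$ with $\kappa(0)\ge1/(3h)$. Let $\Delta$ be the least power of two that is at least $(3h)^{100}$, and let $q$ be the least power of two that is at least $2h$. Set
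$$P=\Delta^5,\qquad D=32\Delta^2q^2,\qquad H=\mathbb Z_P^{20}.$$
Fix an $h$-noise $\kappa$, and put $p=\kappa(0)^{60}$ and $\delta=p/144$.

**Definition 3.1.** A function $\mathbb Z_P^m\to\mathbb R_{\ge0}$ is *generated* if it is a nonnegative linear combination of the probability mass functions of $\psi(e)$, where $e\sim\kappa^{\otimes m}$ and $\psi$ ranges over the affine bijections of $\mathbb Z_P^m$.

Sums, nonnegative multiples, translates and tensor products of generated functions are generated. We will show that the indicator of each class of $F$ is generated. We first approximate the indicator and then absorb the error.

### A Height Function

The noise can have either sign, so a linear function of it would cross the end of an interval. We instead use a quadratic function on which the noise acts in one direction only.

For $e\in\mathbb Z^5$, let $y_j=e_{j+1}-\Delta e_j$ for $j\le4$, let $y_5=\Delta e_5$, and define
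$$\varphi_0(e)=e_1+y_1^2+\dots+y_5^2.$$
For $e=(e^{(1)},\dots,e^{(4)})\in\mathbb Z^{20}$, let $\varphi(e)=\sum_{a=1}^4\varphi_0(e^{(a)})$. We also write $\varphi$ for the induced map $H\to\mathbb Z_P$, and call it the *height*.

**Lemma 3.2.** *The height has the following properties.*

1. *$\varphi(0)=0$, and $1\le\varphi(e)\le D$ for every nonzero $e\in\{-h,\dots,h\}^{20}$.*
2. *In suitable linear coordinates $(c,w)\in\mathbb Z_P\times\mathbb Z_P^{19}$ on $H$, we have $\varphi(c,w)=c+Q(w)$ for a quadratic form $Q$.*
3. *For every $v\in\mathbb Z_P$ and odd $L$, there are affine bijections $\psi_{v,L,z}$ of $H$, indexed by $z\in\mathbb Z_P^{19}$, such that for each $u\in H$ the map $z\mapsto\psi_{v,L,z}(u)$ is a bijection onto $\varphi^{-1}(v+L\varphi(u))$.*

*Proof.* Telescoping gives
$$y_5=\Delta^5e_1+\sum_{j=1}^4\Delta^{5-j}y_j.\tag{3.1}$$
If all $y_j$ vanish, then $e_1=0$ and hence $e=0$. Otherwise (3.1) gives
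$$|e_1|\le(\Delta^{-1}+\dots+\Delta^{-5})\max_j|y_j|<\sum_jy_j^2.$$
Thus $\varphi_0(e)\ge1$ for $e\ne0$. On the given box we have $|y_j|\le2\Delta h$, so $\varphi\le4h+80\Delta^2h^2\le D$. This proves the first part.

For the second part, let $Y_j=(y_j^{(1)},\dots,y_j^{(4)})$ and take
$$c=\sum_ae_1^{(a)},\qquad w=(e_1^{(2)},e_1^{(3)},e_1^{(4)},Y_1,\dots,Y_4).$$
This change of coordinates is invertible over $\mathbb Z$. By (3.1), $Y_5\equiv\sum_{j\le4}\Delta^{5-j}Y_j\pmod P$. Hence $Q=\sum_{j=1}^5\langle Y_j,Y_j\rangle$ is a quadratic form in $w$.

For the third part, represent $L$ modulo $P$ by a positive odd integer and write it as a sum of four squares. Multiplication by the corresponding quaternion is an integer $4\times4$ matrix $U$ with $U^{\mathsf T}U=LI$, so its determinant is odd. Let $M$ be the linear bijection of $\mathbb Z_P^{19}$ that applies $U$ to each of $Y_1,\dots,Y_4$ and fixes the other coordinates. It also maps $Y_5$ to $UY_5$, and so $Q(Mw)=LQ(w)$. Define
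$$\psi_{v,L,z}(c,w)=\bigl(v+Lc+Q(Mw)-Q(Mw+z),\ Mw+z\bigr).$$
The difference $Q(Mw)-Q(Mw+z)$ is affine in $w$. Thus this map is affine, and it is bijective because $L$ and $M$ are invertible. Its value has height $v+L\varphi(c,w)$. As $z$ varies, the second component takes each value once, and this component parameterizes each fiber of $\varphi$. ∎

**Definition 3.3.** Let $A_0=\varphi^{-1}(\{0,\dots,P/2-1\})$ and $A_1=H\setminus A_0$. Define $F_h:H^3\to\{0,1\}$ by setting $F_h(u_1,u_2,u_3)=b$ if at least two of the $u_i$ lie in $A_b$.

Let $\tau$ be the translation $(c,w)\mapsto(c+P/2,w)$. It is an involution that exchanges $A_0$ and $A_1$ and preserves every coset of $qH$. Applying $\tau$ to all three arguments shows that $F_h$ is balanced on every coset of $(qH)^3$. Note that $F_h$ does not depend on $\kappa$.

### An Approximate Solution

**Lemma 3.4.** *For $b\in\{0,1\}$ there are weights $\omega_\psi\ge0$ on the affine bijections of $H$ such that the function $\mu_b$ they generate satisfies the following.*

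1. *$\mu_b$ vanishes outside $A_b$, and $1\le\mu_b\le1+\delta$ on $A_b$.*
2. *$\mu_b$ has the same sum over every coset of $qH$.*
3. *$\bar\omega(u):=\sum_{\psi:\psi(0)=u}\omega_\psi\ge1$ for every $u\in A_b$.*

*Proof.* Translating by $\tau$ reduces the lemma to $b=0$. Let $X=\varphi(e)$ for $e\sim\kappa^{\otimes20}$. Then $0\le X\le D$, and $p_0:=\Pr[X=0]=\kappa(0)^{20}$.

Suppose we assign weights $\omega(v,L)$, with $L$ odd, to the laws of $v+LX$, and let $m:\mathbb Z_P\to\mathbb R$ be their weighted sum. Give each $\psi_{v,L,z}$ the weight $\omega(v,L)$. By Lemma 3.2, these weights generate $m\circ\varphi$, and $\bar\omega(u)=\sum_L\omega(\varphi(u),L)$. On a coset of $qH$, the height takes all values of one residue class modulo $q$ equally often, as one sees by varying $c$. It therefore suffices to construct $m$ with the analogous three properties on the interval $[0,P/2)$.

First, give weight 1 to $v+X$ for each $0\le v<P/2-D$. The resulting function $m_1$ is supported on $[0,P/2)$ and is at most 1. It equals 1 outside the boundary set
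$$\partial=[0,D)\cup[P/2-D,P/2).$$
For $v\in\partial$, let $d(v)=1-m_1(v)$. The outcome $X=0$ contributes nothing to the right part of $\partial$, so $d(v)\ge p_0$ there. Since $q$ divides $P/2-D$, all residue classes modulo $q$ receive the same mass.

Next we fill in the deficits. Let $\Gamma=P/(8D)$. On $\{0,\dots,q\Gamma-1\}$, define $\rho(0)=1$, $\rho(j)=1/\Gamma$ if $q\nmid j$, and $\rho(j)=0$ otherwise. Every residue class modulo $q$ has $\rho$-mass 1. For $v\in\partial$, let $\epsilon_v$ be $+1$ on the left part and $-1$ on the right part. For each $j$ and each $L\in\{1,3,\dots,2\Gamma-1\}$, add the law of
$$v+\epsilon_v(j+LX)\qquad\text{with weight}\qquad\frac{d(v)\rho(j)}{p_0\Gamma}.$$
These laws stay inside the interval, because $D+q\Gamma+2\Gamma D\le4\Gamma D=P/2$. By the choice of $\rho$, they preserve equidistribution modulo $q$. The terms with $j=0$ add $d(v)/p_0$ to $\sum_L\omega(v,L)$, which establishes the third property on the right part of $\partial$. Elsewhere it holds by the first step.

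The terms with $j=0$ and $X=0$ contribute exactly $d(v)$ at $v$, and so raise $m_1$ to 1 throughout the interval. It remains to bound the excess. Fix $v$ and a point of the interval.

- For $j=0$ and each value $X\ne0$, at most one $L$ reaches this point. These terms contribute at most $1/(p_0\Gamma)$.
- For each pair $(L,X)$, at most one $j\ne0$ reaches it, and $\rho(j)\le1/\Gamma$. These terms also contribute at most $1/(p_0\Gamma)$.

Summing over the $2D$ choices of $v$, and using $q\le4h$ and $3h\ge6$, the excess is at most
$$\frac{4D}{p_0\Gamma}=\frac{2^{15}q^4}{p_0\Delta}\le(3h)^{11+20-100}\le\frac{(3h)^{-60}}{144}\le\delta.\qquad∎$$

### Absorbing the Error

When two arguments of $F_h$ lie in $A_b$, the third is unconstrained. We use this freedom to move mass exactly.

Fix $b$. For $j\in\{1,2,3\}$, let $V_j\subseteq H^3$ consist of the triples whose two coordinates other than $j$ lie in $A_b$. Let $\nu_j$ be the tensor product with the constant function 1 in position $j$ and $\mu_b$ in the other two positions. Call $E:H^3\to\mathbb R$ *$j$-balanced* if it is supported on $V_j$ and sums to zero whenever coordinate $j$ runs over a coset of $qH$ and the other two are fixed.

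**Lemma 3.5.** *If $E$ is $j$-balanced and $|E|\le p$, then $\nu_j+E$ is generated.*

*Proof.* By symmetry let $j=3$. Take $\psi_1,\psi_2$ of positive weight in Lemma 3.4, an element $a\in H$, and a uniformly random matrix $Z\in\mathbb Z_P^{20\times60}$. Consider the map
$$e=(e_1,e_2,e_3)\longmapsto\bigl(\psi_1(e_1),\ \psi_2(e_2),\ a+e_3+2Ze\bigr),$$
where now $e_1,e_2,e_3\in H$. Modulo 2, its linear part is block diagonal with invertible blocks, so the map is an affine bijection. Let $u_i=\psi_i(0)$, which lies in $A_b$. Give the law of the output, averaged over $Z$, the weight
$$\omega_{\psi_1}\omega_{\psi_2}\left(1+\frac{E(u_1,u_2,a)}{p\,\bar\omega(u_1)\bar\omega(u_2)}\right).$$
This is nonnegative, since $\bar\omega\ge1$ and $|E|\le p$. Now sum over $\psi_1,\psi_2$ and $a$. The first summand in the parentheses generates $\nu_3$. For the second summand, condition on the noise $e$.

If $e\ne0$, let $2^i\le h$ be the largest power of two dividing all its entries. Then $2Ze$ is uniform on $2^{i+1}H$, which contains $qH$. The conditional law of the output thus depends on $a$ only through $a+qH$. As $E$ is 3-balanced, the sum over $a$ vanishes.

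The outcome $e=0$ has probability $p$ and gives the output $(u_1,u_2,a)$. By the definition of $\bar\omega$, its total contribution at this point is exactly $E(u_1,u_2,a)$. ∎

**Theorem 3.6.** *For every $h$-noise $\kappa$ and $b\in\{0,1\}$, there is a distribution $\Psi_b$ on the affine bijections of $\mathbb Z_P^{60}$ with the following property. If $\psi\sim\Psi_b$ and $e\sim\kappa^{\otimes60}$ are independent, then $\psi(e)$ is exactly uniform on $F_h^{-1}(b)$. If $\kappa$ is rational, then $\Psi_b$ can be computed in time polynomial in $h$ and the encoding length of $\kappa$.*

*Proof.* The set $V=F_h^{-1}(b)$ is the disjoint union of the *core* $A_b^3$ and three *side cells* $V_j\setminus A_b^3$. Define
$$\begin{aligned}\nu={}&\tfrac14(\nu_1+\nu_2+\nu_3)+\tfrac14\,\mu_b\otimes\mu_b\otimes\mu_b\\&+\tfrac34\bigl(\mu_{1-b}\otimes\mu_b\otimes\mu_b+\mu_b\otimes\mu_{1-b}\otimes\mu_b+\mu_b\otimes\mu_b\otimes\mu_{1-b}\bigr).\end{aligned}$$
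By Lemma 3.4, $\nu$ is supported on $V$ and satisfies $1\le\nu\le(1+\delta)^3\le1+4\delta$ there. It also has the same sum over every coset of $(qH)^3$.

Let $\bar\nu$ be the mean of $\nu$ on $V$, and put $E=\bar\nu\mathbf 1_V-\nu$. Then $|E|\le4\delta$. Every coset of $(qH)^3$ meets $V$ in half of its points, so $E$ sums to zero on each of these cosets.

We split $E$ into balanced functions. Let $S_j$ be the restriction of $E$ to the $j$-th side cell, and let $\tau_j$ apply $\tau$ to coordinate $j$. The function $S_j-S_j\circ\tau_j$ is $j$-balanced and bounded by $4\delta$. The remainder
$$E_0=E-\sum_j(S_j-S_j\circ\tau_j)$$
is supported on the core, is bounded by $16\delta$, and still sums to zero on each coset of $(qH)^3$.

For functions on the core, let $\Pi_j$ average coordinate $j$ over $A_b\cap(u_j+qH)$. Then $\Pi_3\Pi_2\Pi_1E_0=0$, and so
$$E_0=(I-\Pi_1)E_0+(I-\Pi_2)\Pi_1E_0+(I-\Pi_3)\Pi_2\Pi_1E_0.$$
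The $j$-th term is $j$-balanced and bounded by $32\delta$. Altogether $E=E_1+E_2+E_3$, where $E_j$ is $j$-balanced and $|E_j|\le36\delta=p/4$.

Replace each $\nu_j$ in the definition of $\nu$ by $\nu_j+4E_j$. By Lemma 3.5 the resulting function is generated, and it equals $\bar\nu\mathbf 1_V$. Normalizing its weights gives $\Psi_b$.

Finally, there are only $h^{O(1)}$ affine bijections and noise vectors. The requirement on $\Psi_b$ is therefore a linear program of polynomial size, which we have shown to be feasible. ∎

## 4 From Lattice Decoding to Learning

We can now define the hard junta. Given $k$, take $h=k+1$ and the corresponding modulus $P=2^r$. Identify $G=\mathbb Z_P^{60}$ with $\{0,1\}^{60r}$ by binary encoding, and let
$$g_k(Z_0,\dots,Z_k)=F_h(Z_0+\dots+Z_k),\qquad Z_i\in G.$$
This function is balanced and has $K(k)=60r(k+1)=\Theta(k\log k)$ Boolean inputs.

Throughout this section, $N$ exceeds a sufficiently large computable function of $k$, and $\sigma=(\log N)^{-3/4}$. Real numbers are approximated to polynomially many bits. This changes the discrete samples below only with probability $2^{-\Omega(N)}$.

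The first step is the standard use of the dual lattice $\Lambda^*=\mathbf B^{-\mathsf T}\mathbb Z^N$. A uniform element of the finite group $\Lambda^*/\mathbb Z^N$ can be sampled as $\mathbf B^{-\mathsf T}a$, with $a$ uniform modulo $|\det\mathbf B|$.

**Lemma 4.1.** *Let $(\Lambda,t,k)$ be a BDD instance with solution $s$. Let $y$ be uniform in $\Lambda^*/\mathbb Z^N$, and let $\eta_0,\dots,\eta_N$ be independent Gaussians of width $\sigma$. Then*
$$(x,\theta)=\bigl(y+(\eta_1,\dots,\eta_N),\ \langle t,y\rangle+\eta_0\bigr)\in\mathbb T^N\times\mathbb T$$
*is within distance $2^{-N}$ of the following distribution: $x$ is uniform, and $\theta=\langle s,x\rangle+\eta$ for an independent Gaussian $\eta$ of width $\sigma\sqrt{1+\|s\|^2}$.*

*Proof.* For $(u,j)\in\mathbb Z^N\times\mathbb Z$, we have
$$\mathbb E\exp\bigl(2\pi\mathrm i(\langle u,x\rangle-j\theta)\bigr)=\mathbf 1[u-jt\in\Lambda]\exp\bigl(-\pi\sigma^2(\|u\|^2+j^2)\bigr).$$
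The condition holds exactly when $u=js+v$ for some $v\in\Lambda$. The terms with $v=0$ are precisely the nonzero Fourier coefficients of the second distribution. The two densities therefore differ pointwise by at most the sum of the terms with $v\ne0$.

By Cauchy–Schwarz, $\|js+v\|^2+j^2\ge\|v\|^2/(k+1)$. This quantity is also at least $j^2$. Averaging the two bounds, the sum is at most
$$\sum_{j\in\mathbb Z}e^{-\pi\sigma^2j^2/2}\cdot\sum_{v\in\Lambda\setminus\{0\}}e^{-\pi\sigma^2\|v\|^2/(2k+2)}.$$
The first factor is at most $1+\sqrt2/\sigma$. For the second, let $\lambda=\sqrt N\log N$. By packing, at most $(2i+3)^N\le5^{iN}$ lattice vectors have length in $[i\lambda,(i+1)\lambda)$, for each $i\ge1$. Since $\sigma^2\lambda^2=N\sqrt{\log N}$, these vectors contribute at most $8^{-iN}$. The product is thus at most $2^{-N}$. ∎

**Lemma 4.2.** *Suppose that, in addition to the BDD instance, we know $\|s\|^2$, the size $\ell$ of the support of $s$, and nonzero integers $\gamma_1,\dots,\gamma_N\in[-k,k]$ with $\gamma_i=s_i$ whenever $s_i\ne0$. Then in time $f(k)|I|^{O(1)}$ we can sample, within distance $2^{-(\log N)^{5/4}}$, a uniform tuple $(Z_0,\dots,Z_{N+k})\in G^{N+k+1}$ together with the label*
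$$F_h\Bigl(Z_0+\sum_{i\in S}Z_i\Bigr).$$
*Here $S\subseteq[N+k]$ is a fixed set of size $k$, and $S\cap[N]$ is the support of $s$.*

*Proof.* We analyze the procedure with the second distribution of Lemma 4.1 in place of the first. Replace each $x_i$ by $\gamma_ix_i$, which is again uniform in $\mathbb T$. Append $k$ fresh uniform coordinates, and add the first $k-\ell$ of them to $\theta$. Now $x$ is uniform in $\mathbb T^{N+k}$ and $\theta=\sum_{i\in S}x_i+\eta$, with $S$ as stated.

*Rounding.* Write $Px_i=z_i+\xi_i$, with $z_i\in\mathbb Z_P$ and $\xi_i\in[0,1)$. All these variables are independent and uniform. Moreover,
$$\lfloor P\theta\rfloor\equiv\sum_{i\in S}z_i+R\pmod P,\qquad R=\Bigl\lfloor\sum_{i\in S}\xi_i+P\eta\Bigr\rfloor.$$
The variable $R$ is independent of $z$, and its law depends only on known quantities. It lies in $\{-1,\dots,k\}$ unless $|P\eta|\ge1$, an event of probability at most
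$$2\exp\bigl(-\pi(\log N)^{3/2}/(P^2(k+1))\bigr).$$
By numerical integration we compute a rational distribution on $\{-1,\dots,k\}$ whose distance from the law of $R$ is at most twice this bound. From here on we treat $R$ as having this distribution.

Let $R_0$ be its most likely value. The law $\kappa$ of $R_0-R$ is an $h$-noise. With $z_0=R_0-\lfloor P\theta\rfloor$, we have $z_0+\sum_{i\in S}z_i=R_0-R$.

Stacking 60 independent samples gives elements $Z'_0,\dots,Z'_{N+k}$ of $G$. The elements $Z'_1,\dots,Z'_{N+k}$ are independent and uniform, and
$$Z'_0+\sum_{i\in S}Z'_i=e,$$
where $e\sim\kappa^{\otimes60}$ is independent of them.

*Removing the noise.* Choose a uniform bit $b$ and a map $\psi(u)=Au+a$ from the distribution $\Psi_b$ of Theorem 3.6. Output the label $b$ together with
$$Z_0=AZ'_0+a,\qquad Z_i=AZ'_i\quad(i\ge1).$$
Conditioned on $(b,\psi,e)$, the elements $Z_1,\dots,Z_{N+k}$ are independent and uniform, because $A$ is invertible. Furthermore $Z_0+\sum_{i\in S}Z_i=\psi(e)$. By Theorem 3.6 and the balance of $F_h$, the element $\psi(e)$ is uniform in $G$ and $b=F_h(\psi(e))$. Hence the whole tuple is uniform and carries the claimed label.

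For large $N$, the approximation errors add up to at most $2^{-(\log N)^{5/4}}$. ∎

**Theorem 4.3.** *There are an absolute constant $C$ and a computable function $f$ with the following property. Given a predictor for $g_k$ of cost $T$, every BDD instance $I$ with parameter $k$ and dimension $N$ can be solved by a randomized algorithm in time*
$$f(k)\bigl(|I|\cdot T(n)\bigr)^C,\qquad\text{where } n=60r(N+k+1)=O((N+k)\log k).$$

*Proof.* Write $T=T(n)$. If $T>N^k$, enumeration meets the time bound, so assume $T\le N^k$. We describe one trial.

Guess $\|s\|^2$ and $\ell$ uniformly from $\{0,\dots,k\}$, and guess each $\gamma_i$ uniformly from $\{\pm1,\dots,\pm k\}$. The guesses meet the conditions of Lemma 4.2 with probability at least $(k+1)^{-2}(2k)^{-k}$. Assume that they do, and assume for now that the lemma produces exact samples.

Apply one uniformly random permutation to the $n$ Boolean variables of all examples, and run the predictor. With probability at least $1/T$, it returns a hypothesis that is correct with probability at least $\frac12+\frac1T$.

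For $i\in[N]$, consider fresh examples in which the block $Z_i$ is replaced by independent uniform bits and the label is kept. If $i\notin S$, the distribution of labeled examples is unchanged. If $i\in S$, the label is a uniform bit independent of the example, so the hypothesis is correct with probability exactly $\frac12$. By Hoeffding's inequality, $O(T^2\log N)$ examples per index distinguish the two cases for all $i$ simultaneously, with probability at least $\frac12$. This identifies the support of $s$, on which $s_i=\gamma_i$.

A trial uses at most $N^{2k+2}$ examples. Passing to the actual samples therefore changes its success probability by at most
$$N^{2k+2}\,2^{-(\log N)^{5/4}}\le\frac1{4T}.$$
So a trial succeeds with probability at least $(k+1)^{-2}(2k)^{-k}/(4T)$. Each candidate is checked in polynomial time, and $f(k)T$ trials suffice. ∎

**Corollary 4.4.** *Consider improper learning from noiseless examples under the uniform distribution.*

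1. *Under Assumption 2.4, juntas are not fixed-parameter learnable.*
2. *Under Assumption 2.5, there is an $\alpha'>0$ such that, for every sufficiently large constant $K$, some explicit function of at most $K$ variables has no predictor of cost $O(n^{\alpha'K/\log K})$.*

*Proof.* A cost of $f(K)n^{O(1)}$ in Theorem 4.3 yields a randomized fixed-parameter algorithm for BDD. For the second part, take the largest $k$ with $K(k)\le K$, so that $k=\Theta(K/\log K)$. For a small enough constant $\alpha'$, a predictor for $g_k$ of the stated cost has cost $O(n^{\alpha k/C})$. Theorem 4.3 then solves BDD with this parameter in time $O(N^{\alpha k}|I|^C)$. ∎

*Remark 4.5.* If each block is read as a single symbol, $g_k$ is a $(k+1)$-junta over an alphabet of size $k^{O(1)}$. For such alphabets, Assumption 2.5 gives the optimal exponent $\Theta(k)$.

A learner that works for all distributions also approximates the shortest vector. This statement does not need Section 3.

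**Theorem 4.6.** *If juntas are improperly fixed-parameter learnable under all distributions, then Gap-SVP has a randomized fixed-parameter algorithm.*

*Proof.* Let $P'$ be the power of two in $[8k,16k)$. Choose $a\in\{0,1\}^N$ uniformly and fix $y^*=\frac12\mathbf B^{-\mathsf T}a$. To generate an example, choose a uniform label $b$, sample $x$ as in Lemma 4.1, and output the bits of the numbers $z_i=\lfloor P'(x_i+by_i^*)\rfloor\bmod P'$.

If $\lambda_1(\Lambda)\ge\sqrt N\log N$, then Lemma 4.1 with $t=s=0$ shows that the example is within distance $2^{-N}$ of being independent of $b$.

Otherwise, let $s$ be a shortest vector, so $\|s\|^2\le k$. Since $s/2\notin\Lambda$, we have $\langle s,y^*\rangle\equiv\frac12\pmod1$ with probability $\frac12$. In that case, $\sum_is_iz_i/P'$ differs from $b/2$ modulo 1 by two errors. The rounding error is at most $k/P'\le\frac18$. The Gaussian error is smaller than $\frac18$ except with probability $2^{-(\log N)^{5/4}}$. Up to this probability, the label is therefore a function of at most $k\log P'$ bits.

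Run the learner with $\varepsilon=\delta=1/10$ and estimate the accuracy of its hypothesis on fresh examples. A constant number of repetitions distinguishes the two cases. ∎

## 5 Previous Work on Lower Bounds for Learning

Parameterized lower bounds for properly learning juntas go back to Arvind, Köbler and Lindner (2009). Brand, Ganian and Simonov (2023) placed such bounds in a general framework, and Ganian, Khazaliya and Simonov (2023) extended them to further graph problems.

For improper learning, Blum et al. (1993) proposed the hardness of a particular junta as an assumption in its own right. Applebaum, Barak and Wigderson (2010) obtained hardness for logarithmic juntas from two average-case assumptions. Daniely and Vardi (2021) excluded polynomial-time learning of DNF formulas with any unbounded number of terms, assuming local pseudorandom generators. Applebaum, Barak and Xiao (2008) identified obstacles to basing improper lower bounds on $\mathsf{NP}$-hardness.

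The closest lower bound is that of Vardi (2026), who builds on Klivans and Sherstov (2009). Under exponential hardness of LWE, it excludes time $n^{o(K/(\log K\log\log n))}$ for distribution-free learning, in a range of growing $K$. Rounding each of $k$ summands to $O(\log k)$ bits, as we do in Theorem 4.6, appears there. Our assumption is different, and our bounds hold for constant $K$ and the uniform distribution.

Lemma 4.1 follows the dual-lattice and smoothing arguments of Ajtai and Dwork (1997), Micciancio and Regev (2007) and Regev (2009). Its output is a form of sparse-secret LWE, which Gupte, Vafa and Vaikuntanathan (2022) also use for lower bounds in learning.

Replacing noise by deterministic rounding originates with Banerjee, Peikert and Rosen (2012), whose reduction needs a superpolynomial modulus. Montgomery (2018) gave a variant with polynomial modulus. The closest predecessor of Theorem 3.6 is due to Qian (2026). That work also transports hidden noise onto a fiber of a deterministic function by random affine bijections, and it also exploits the event that a noise coordinate vanishes. It is accurate up to any prescribed inverse polynomial, works modulo an odd prime, and uses at least as many noisy values per label as that prime.

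Theorem 3.6 is exact, works modulo a power of two, and uses 60 noisy values. The power of two gives uniform bits. The constant number of values gives the junta size $O(k\log k)$.

## 6 Parameterized DNF and CNF Learning

We return to the problems of Brand, Ganian and Simonov. In $k$-DNF and $k$-CNF formulas, the parameter bounds the width of each term or clause. In $k$-term DNF and $k$-clause CNF formulas, it bounds their number.

**Theorem 6.1.** *Under Assumption 2.4, none of these four classes is improperly fixed-parameter learnable, even under the uniform distribution. Under Assumption 2.5, for every sufficiently large constant $k$, learning them under the uniform distribution with $\varepsilon=\delta=1/4$ requires time*

- *$n^{\Omega(k/\log k)}$ for $k$-DNF and $k$-CNF, and*
- *$n^{\Omega(\log k/\log\log k)}$ for $k$-term DNF and $k$-clause CNF.*

*Proof.* A $K$-junta has a DNF and a CNF of width $K$, each with at most $2^K$ terms or clauses. Apply Corollary 4.4 with $K=k$ and with $K=\lfloor\log k\rfloor$, respectively. ∎

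The corresponding upper bounds are $n^{O(k)}$ (Valiant 1984) and, for constant error under the uniform distribution, $n^{O(\log k)}$ (Verbeurgt 1990). Each lower bound is thus tight up to a logarithmic factor in its exponent.

## 7 Learning on Graphs

In **Learning Feedback Vertex Set**, the examples are graphs on a common vertex set. The concept is a hidden set $S$ of at most $k$ vertices, and a graph is positive if deleting $S$ leaves a forest. Brand, Ganian and Simonov proved that proper learning is hard here. They also gave a fixed-parameter learner for deletion to any class with finitely many forbidden induced subgraphs.

**Theorem 7.1.** *Under Assumption 2.4, Learning Feedback Vertex Set is not improperly fixed-parameter learnable. The same holds if Gap-SVP has no randomized fixed-parameter algorithm.*

*Proof.* We reduce from learning a $K$-junta on $n\ge3$ variables. Take $2^K$ disjoint groups of $2n$ vertices, with one vertex per literal in each group. Map an assignment $x$ to the graph that has, in each group, one cycle through the $n$ literals made true by $x$. All other vertices are isolated. This map does not depend on the junta.

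The constant-true junta is trivial to learn. Write any other junta as a CNF with exactly $2^K$ clauses of width at most $K$, repeating clauses if necessary. Let $S$ contain, in the $j$-th group, the literals of the $j$-th clause. Then $|S|\le K2^K$, and deleting $S$ breaks the $j$-th cycle exactly when $x$ satisfies the $j$-th clause.

Labels are therefore preserved, and a hypothesis for the graphs yields one for the assignments. The claims follow from Corollary 4.4 and Theorem 4.6. ∎

## 8 Conclusion

Consistency checking ties proper learning to parameterized complexity. Theorem 4.3 supplies a link for improper learning, starting from a worst-case lattice problem. If that problem needs time $N^{\Omega(k)}$, then exhaustive search for juntas is optimal up to a logarithmic factor in the exponent, even for noiseless uniform examples.

Two questions remain. The first is whether the logarithmic factor can be removed. It arises because each of the $k$ summands is read to precision $1/k^{O(1)}$. The second is whether improper fixed-parameter learning of juntas can be excluded under a more established assumption, such as $\mathsf{FPT}\ne\mathsf{W[1]}$ combined with standard cryptography.
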